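# MOMENT OPTIMALITY CAN REQUIRE A NEARLY CUBIC NUMBER OF MOMENTS

Claude

*Autonomous unpublished manuscript*

Jaquette showed that in a finite discounted Markov decision process the moment optimal stationary policies are identified by the first $n^*$ moments of the return, for some finite $n^*$. The size of $n^*$ is studied here. For every discount factor in $(0,1)$ and every sufficiently large $s$, a process with $s$ states is constructed for which $n^*\ge s^3\exp(-C\sqrt{\log s})$, where $C$ is an absolute constant. The process has a single binary decision and nearly uniform transition probabilities. Thus $n^*$ can far exceed the number of parameters of the process. In contrast, if the rewards are nonnegative and the orders of the moments may be chosen freely, the number of moments needed to test two returns for equality in distribution is shown to be of exact order $s^2$.

**1. Introduction.** Jaquette [7] ranks the policies of a discounted Markov decision process by the mean of the return, breaks ties by the second moment, then by the third, and so on. His algorithm treats one moment at each stage, and his Theorem 3 says that nothing changes after some finite stage $n^*$. He remarks that $n^*$ is sometimes, but not always, at most the number of states $s$. We ask how good a general bound on $n^*$ could be.

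A chain with $s$ states has $s^2$ real parameters, and each tie between moments is one equation in them. This suggests a bound of order $s^2$. We show that no such bound holds, and indeed no bound of order $s^{3-\delta}$ with $\delta>0$.

Section 2 gives the notation and describes earlier work. Section 3 contains the construction. In Section 4 we show that counting parameters does give the right answer when rewards are nonnegative and the moments need not be taken in their natural order. Section 5 describes the gap that remains.

**2. Preliminaries.** The process has $s$ states and a finite set of actions in each state. Action $a$ in state $i$ earns $r(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$. The discount factor satisfies $0<\beta<1$. If $X_t$ and $a_t$ are the state and action at time $t$, the return is
$$R=\sum_{t\ge0}\beta^t r(X_t,a_t).$$
Policies may be randomized and may depend on the history. An action vector $f$ assigns an action to each state and defines a stationary policy $f^\infty$.

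A policy is *$(m)$ moment optimal* if, from every initial state, it lexicographically maximizes
$$\big(ER,\ -ER^2,\ \dots,\ (-1)^{m+1}ER^m\big).$$
It is *moment optimal* if this holds for all $m$. As in [7], $F^m$ and $F^\infty$ are the sets of action vectors whose stationary policies have these properties. The sets $F^m$ decrease to $F^\infty$, which is nonempty by Theorem 1 of [7]. We put
$$n^*=\min\{m: F^m=F^\infty\},$$
and we write $\nu(s,\beta)$ for the supremum of $n^*$ over all processes with $s$ states and discount factor $\beta$.

Consider a stationary policy with rewards $r_i$ and transition probabilities $p_{ij}$, and let $G_i(\lambda)=E[e^{\lambda R}\mid X_0=i]$. The return is bounded, so $G_i$ is entire. Conditioning on the first transition gives
$$G_i(\lambda)=e^{\lambda r_i}\sum_j p_{ij}\,G_j(\beta\lambda). \tag{2.1}$$
For an entire function $h\not\equiv0$, let $\operatorname{ord}h$ be the order of its zero at $\lambda=0$. Two bounded random variables first differ in their $m$th moments exactly when the difference of their generating functions has order $m$.

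Bäuerle, Pitera and Stettner [2] have recently given a new proof that a stationary policy is optimal for small risk aversion, and of the connection with moment optimality. Recursions for the moments were studied by Sobel [12], and their special place among statistics of the return is explained by Rowland et al. [11]; see also Marthe, Garivier and Vernade [9]. We know of no published lower bound on $\nu(s,\beta)$ beyond the remark in [7].

Our construction borrows from other subjects. The simulation of signed weights by probabilities is due to Turakainen [14]. Factorizations of a polynomial times an identity matrix into linear matrices were studied by Backelin, Herzog and Sanders [1], and the related complexity question by Bläser, Eisenbud and Schreyer [3]. Potechin [10] showed that many copies of a Boolean function can share one branching program at a small cost per copy. Cook and Mertz [4] reduced the number of copies needed by evaluating a polynomial at shifts of an arbitrary register and cancelling the contents of the register.

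Lemmas 3.1 and 3.2 below are a linear algebraic version of that idea, based on the standard commutator formula for the symbol of a differential operator. The feature that matters here is that both multiplications and derivatives serve as registers. They then act on a space whose dimension is only about the square root of the number of coefficients of the polynomial.

**3. Nearly $s^3$ moments can be needed.** For integers $k,d\ge1$ put
$$w=\binom{d+k}{k},\qquad N=\binom{d+2k-1}{2k-1}-1,\qquad M=4kd\binom{3d+k}{k}. \tag{3.1}$$

THEOREM 1. *Let $0<\beta<1$, $0<\varepsilon<1$ and $k,d\ge1$. For every $s\ge 2M+3$ there is a process with $s$ states and discount factor $\beta$ that has the following properties.*

(a) *One state has two actions and every other state has one. The rewards depend only on the state and lie in $[0,1]$. Every transition probability lies between $(1-\varepsilon)/s$ and $(1+\varepsilon)/s$. All data are rational if $\beta$ is.*

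(b) *From each initial state, all policies give the same first $wN$ moments, and $n^*=wN+1$.*

*Moreover, there are absolute constants $C$ and $s_0$ such that for every $s\ge s_0$ one can choose $k$ and $d$ with $2M+3\le s$ and*
$$n^*\ge s^3\exp\big(-C\sqrt{\log s}\,\big). \tag{3.2}$$

For fixed $k$ and large $d$, the theorem gives $s$ of order $d^{k+1}$ and $n^*$ of order $d^{3k-1}$. Already for $k=4$, $n^*$ grows like $s^{11/5}$.

The plan of the proof is as follows. We use nearly $s^2$ coefficients to form one sum of exponentials with a zero of order $N$. We then build a network that multiplies each of $w$ separate signals by this sum, where $w$ is nearly $s$. Feeding each output into the next input produces a zero of order $wN$. Finally we embed the network in a Markov chain.

Let $x_1,\dots,x_{2k}$ be scalars. On the real polynomials in $z_1,\dots,z_k$, define the operators
$$A_j=z_j,\qquad A_{k+j}=\partial_j,\qquad B_j=-\partial_j,\qquad B_{k+j}=z_j\qquad(1\le j\le k).$$
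Here $z_j$ denotes multiplication by $z_j$, and $\partial_j=\partial/\partial z_j$. Put $L=\sum_{j=1}^{2k}x_jA_j$. For a homogeneous polynomial $Q(x)=\sum_{|\alpha|=d}q_\alpha x^\alpha$ of degree $d$, put
$$\widehat Q=\sum_{|\alpha|=d}q_\alpha B_1^{\alpha_1}\cdots B_{2k}^{\alpha_{2k}}.$$
The operator $\widehat Q$ does not depend on $x$.

LEMMA 3.1. *With $c_l=(-1)^l/(l!\,(d-l)!)$,*
$$\sum_{l=0}^d c_l\,L^{d-l}\,\widehat Q\,L^{l}=Q(x)\,I. \tag{3.3}$$

PROOF. Let $\mathcal D(Y)=LY-YL$. Left and right multiplication by $L$ commute, so by the binomial theorem the left side of (3.3) is $\mathcal D^d(\widehat Q)/d!$.

We have $\partial_jz_j-z_j\partial_j=I$, and all other pairs among the $z_i$ and $\partial_j$ commute. Hence $\mathcal D(B_j)=x_jI$ and $\mathcal D^2(B_j)=0$ for $1\le j\le2k$. Since $\mathcal D(YZ)=\mathcal D(Y)Z+Y\mathcal D(Z)$, Leibniz's rule gives
$$\mathcal D^d(B_{j_1}\cdots B_{j_d})=\sum_{e_1+\dots+e_d=d}\frac{d!}{e_1!\cdots e_d!}\,\mathcal D^{e_1}(B_{j_1})\cdots\mathcal D^{e_d}(B_{j_d}).$$
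Only the term with $e_1=\dots=e_d=1$ survives, and it equals $d!\,x_{j_1}\cdots x_{j_d}I$. Summing over the monomials of $Q$ proves the lemma. ∎

LEMMA 3.2. *There are real matrices $K_0,\dots,K_d$, independent of $x$, and a diagonal matrix $Y(x)$ of size $M/d$ with diagonal entries among $x_1,\dots,x_{2k}$, such that*
$$Q(x)\,I_w=K_0\,Y(x)\,K_1\,Y(x)\cdots Y(x)\,K_d. \tag{3.4}$$
*Here $I_w$ is the identity matrix of size $w$. The $K_l$ are rational if $Q$ is.*

PROOF. Let $\mathcal E_0$ and $\mathcal E$ be the spaces of polynomials in $z$ of degree at most $d$ and at most $3d$, with their monomial bases. Their dimensions are $w$ and $\binom{3d+k}{k}$. For an operator $Z$, let $Z'$ be the operator on $\mathcal E$ that applies $Z$ and then deletes all monomials of degree greater than $3d$. Thus $L'=\sum_jx_jA_j'$.

The operator $L$ raises degrees by at most 1, and $\widehat Q$ by at most $d$. So nothing is deleted when $(L')^{d-l}\widehat Q'(L')^l$ is applied to an element of $\mathcal E_0$.

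On $\mathcal E\oplus\mathcal E$ define
$$\Lambda(p_1,p_2)=(L'p_1,\,L'p_2),\qquad T_l(p_1,p_2)=(p_1,\ p_2+c_l\widehat Q'p_1).$$
For $p\in\mathcal E_0$, the second component of $T_d\Lambda T_{d-1}\cdots\Lambda T_0(p,0)$ is
$$\sum_{l=0}^dc_l(L')^{d-l}\widehat Q'(L')^lp=Q(x)\,p,$$
by Lemma 3.1. Let $\iota p=(p,0)$, and let $\Pi$ take the second component and delete its monomials of degree greater than $d$. Then
$$\Pi\, T_d\Lambda T_{d-1}\cdots\Lambda T_0\,\iota=Q(x)I_w.$$

Now write $\Lambda=J_1Y(x)J_2$, where $J_2$ makes $2k$ copies of a vector in $\mathcal E\oplus\mathcal E$, the matrix $Y(x)$ multiplies the $j$th copy by $x_j$, and $J_1$ applies $A_j'\oplus A_j'$ to the $j$th copy and adds the results. The size of $Y(x)$ is $4k\dim\mathcal E=M/d$. Equation (3.4) holds with
$$K_0=\Pi T_dJ_1,\qquad K_l=J_2T_{d-l}J_1\quad(0<l<d),\qquad K_d=J_2T_0\iota.\qquad∎$$

LEMMA 3.3. *Let $\gamma_j=(d+1)^{j-1}$. There is a homogeneous polynomial $Q$ of degree $d$ with rational coefficients such that $q(\lambda)=Q(e^{\gamma_1\lambda},\dots,e^{\gamma_{2k}\lambda})$ has order exactly $N$.*

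PROOF. There are $N+1$ exponent vectors $\alpha$ with $|\alpha|=d$. The integers $n_\alpha=\sum_j\alpha_j\gamma_j$ are distinct, because the $\alpha_j$ are the digits of $n_\alpha$ in base $d+1$. Take
$$q_\alpha=\prod_{\alpha'\ne\alpha}(n_\alpha-n_{\alpha'})^{-1}.$$
For $0\le m\le N$, Lagrange interpolation of $\xi^m$ at the points $n_\alpha$ shows that $\sum_\alpha q_\alpha n_\alpha^m$ is the coefficient of $\xi^N$ in $\xi^m$. This sum is $q^{(m)}(0)$. It is therefore 0 for $m<N$ and 1 for $m=N$. ∎

Lemmas 3.2 and 3.3 give an identity of the form
$$q(\lambda)\,I_w=K_0\,Y_1(\lambda)\,K_1\cdots Y_d(\lambda)\,K_d,\qquad q\not\equiv0. \tag{3.5}$$
Here the $K_l$ are constant real matrices. The $Y_j(\lambda)$ are diagonal, their diagonal entries have the form $e^{\gamma\lambda}$ with $\gamma\ge0$, and their sizes add up to $M$. The next two lemmas apply to any identity of this form, whether or not $w$ and $M$ are given by (3.1).

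LEMMA 3.4. *Suppose that (3.5) holds. Then there are $\rho\in[0,1]^M$, an $M\times M$ matrix $K$ and vectors $u,v\in\mathbb R^M$, with all entries of $K,u,v$ in $[-\varepsilon,\varepsilon]$, that have the following property. Put $D(\lambda)=\operatorname{diag}(e^{\rho_i\lambda})$ and*
$$h_t(\lambda)=u^{\mathsf T}D(\lambda)\,K\,D(\beta\lambda)\,K\cdots K\,D(\beta^t\lambda)\,v\qquad(t\ge0). \tag{3.6}$$
*Then $h_t\equiv0$ for $t\ne wd-1$, and $\operatorname{ord}h_{wd-1}=w\operatorname{ord}q$.*

PROOF. Divide the $M$ indices into $d$ blocks, with block $j$ indexing the diagonal of $Y_j$. If the entry of $Y_j$ at index $i$ is $e^{\gamma\lambda}$, put $\rho_i=\gamma\beta^{1-j}$. Then for every $a\ge0$, the $j$th diagonal block of $D(\beta^{ad+j-1}\lambda)$ is $Y_j(\beta^{ad}\lambda)$.

Let $S$ be the $w\times w$ matrix with ones just above the diagonal and zeros elsewhere, and let $e_1,\dots,e_w$ be the unit vectors. Give $K$ the block $K_j$ in position $(j,j+1)$ for $1\le j<d$, the block $K_dSK_0$ in position $(d,1)$, and zeros elsewhere. Let $u^{\mathsf T}$ equal $e_1^{\mathsf T}K_0$ on block 1, let $v$ equal $K_de_w$ on block $d$, and let both vanish elsewhere.

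Read (3.6) from the left. Each factor $K$ moves the support of the row vector cyclically to the next block. Hence $h_t\equiv0$ unless $t=ld-1$ for some $l\ge1$. In that case (3.5) applies to each of the $l$ passes through the blocks, and
$$h_{ld-1}(\lambda)=\big(e_1^{\mathsf T}S^{l-1}e_w\big)\prod_{a=0}^{l-1}q(\beta^{ad}\lambda).$$
The first factor is 1 if $l=w$ and 0 otherwise. This proves the assertions about $h_t$.

Finally, multiply $\rho,K,u,v$ by a small positive rational number $c$ to bring their entries into the required ranges. This replaces $h_t(\lambda)$ by $c^{t+2}h_t(c\lambda)$, which changes neither assertion. ∎

LEMMA 3.5. *Suppose that (3.5) holds, and put $m=1+w\operatorname{ord}q$. For every $s\ge2M+3$ there is a process with $s$ states in which, from each initial state, all policies give the same first $m-1$ moments, and $n^*=m$. If the $K_l$ and the exponents $\gamma$ are rational, the process satisfies* (a) *of Theorem 1.*

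PROOF. Take $\rho,K,u,v$ from Lemma 3.4. The states are the pairs $(i,\sigma)$ with $1\le i\le M$ and $\sigma=\pm1$, two states $b_+$ and $b_-$, a decision state $o$, and $s-2M-3$ further states. The reward is $\rho_i$ in $(i,\sigma)$, is 1 in $b_+$, and is 0 elsewhere. State $o$ has actions 0 and 1. Every transition probability is $1/s$ except the following, in which $\tau=\pm1$:
$$p_{(i,\sigma),(j,\tau)}=\frac{1+\sigma\tau K_{ij}}{s},\qquad p_{(i,\sigma),b_\tau}=\frac{1+\sigma\tau v_i}{s},\qquad p_{o,(j,\tau)}(1)=\frac{1+\tau u_j}{s}.$$
The perturbations cancel in pairs, so each row sums to 1. Under the stated rationality assumption, (a) is immediate.

Let $f$ and $g$ be the action vectors that use actions 0 and 1 in state $o$. Let the functions $G$ belong to $f^\infty$, and let $\bar G$ be their average over all $s$ states. Put
$$y_i=G_{(i,+)}-G_{(i,-)},\qquad \eta=G_{b_+}-G_{b_-}.$$
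By (2.1), $\eta(\lambda)=(e^\lambda-1)\bar G(\beta\lambda)$. Since $\bar G(0)=1$, we have $\operatorname{ord}\eta=1$. Equation (2.1) also gives
$$G_{(i,\sigma)}(\lambda)=e^{\rho_i\lambda}\Big[\bar G(\beta\lambda)+\frac{\sigma}{s}\Big(\sum_jK_{ij}y_j(\beta\lambda)+v_i\eta(\beta\lambda)\Big)\Big].$$
Subtracting the equations for the two signs, we obtain
$$y(\lambda)=\frac2s\,D(\lambda)\big[K\,y(\beta\lambda)+v\,\eta(\beta\lambda)\big]. \tag{3.7}$$

We iterate (3.7). In the operator norm associated with the maximum norm,
$$\|(2/s)K\|\le 2M\varepsilon/s<1,\qquad \prod_{t\le T}\|D(\beta^t\lambda)\|\le e^{|\lambda|/(1-\beta)}\quad\text{for all }T.$$
The vectors $y(\beta^t\lambda)$ are bounded in $t$, so the remainder tends to zero and
$$u^{\mathsf T}y(\lambda)=\sum_{t\ge0}(2/s)^{t+1}h_t(\lambda)\,\eta(\beta^{t+1}\lambda).$$
By Lemma 3.4 only one term is nonzero, and it has order $m$. Therefore
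$$\Delta(\lambda):=\sum_j\big(p_{oj}(1)-p_{oj}(0)\big)G_j(\beta\lambda)=\frac1s\,u^{\mathsf T}y(\beta\lambda)=\kappa\lambda^m+O(\lambda^{m+1}), \tag{3.8}$$
where the sum is over all states and $\kappa\ne0$.

Now fix any policy $\pi$ and any initial state $i$. Let $R_t=\sum_{l<t}\beta^lr(X_l)$, and let $\Omega_t$ be the event that $X_t=o$ and $a_t=1$. Put
$$V_t=e^{\lambda R_t}G_{X_t}(\beta^t\lambda).$$
Then $V_0=G_i(\lambda)$, and $V_t\to e^{\lambda R}$ boundedly. By (2.1) and (3.8), the conditional expectation of $V_{t+1}-V_t$, given the history up to and including $a_t$, is $1_{\Omega_t}e^{\lambda R_t}\Delta(\beta^t\lambda)$. Summing over $t$ gives
$$E_\pi e^{\lambda R}-G_i(\lambda)=\sum_{t\ge0}\Delta(\beta^t\lambda)\,E_\pi\big[1_{\Omega_t}e^{\lambda R_t}\big]=\kappa\,\theta(\pi)\,\lambda^m+O(\lambda^{m+1}), \tag{3.9}$$
where $\theta(\pi)=\sum_t\beta^{tm}P_\pi(\Omega_t)$. The last step is valid because, for $|\lambda|\le1$, the error in the $t$th term is at most a constant times $\beta^{tm}|\lambda|^{m+1}$.

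Thus the first $m-1$ moments do not depend on $\pi$, and $F^{m-1}=\{f,g\}$. The $m$th moment under $\pi$ differs from that under $f^\infty$ by $m!\,\kappa\,\theta(\pi)$.

Every transition into $o$ has probability $1/s$, so $P_\pi(X_t=o)$ does not depend on $\pi$. It follows that
$$0=\theta(f^\infty)\le\theta(\pi)\le\theta(g^\infty),\qquad \theta(g^\infty)>0.$$
A policy that attains either bound acts almost surely as the corresponding stationary policy does, and so has the same return distribution. The constant $\kappa$ is the same for all initial states. Hence one of $f^\infty$ and $g^\infty$ is moment optimal, while the other is not $(m)$ moment optimal. This proves $n^*=m$. ∎

PROOF OF THEOREM 1. Lemmas 3.2 and 3.3 give (3.5) with rational data and $\operatorname{ord}q=N$. Lemma 3.5 then gives (a) and (b).

To prove (3.2), let $k=\lceil\sqrt{\log s}\,\rceil$, with the natural logarithm. Let $d$ be the largest integer for which $2M+3\le s$. For $d=1$ we have $M=O(k^4)$, so $d\ge1$ when $s$ is large.

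Since $(d/k)^k\le\binom{3d+k}{k}\le s$, we have $d\le ks^{1/k}\le ke^k$. The maximality of $d$, together with $d+1\le2d$, gives
$$s<16kd\binom{6d+k}{k}+3\le19kd\,6^kw,$$
because $\binom{6d+k}{k}=\prod_{i=1}^k(1+6d/i)\le6^kw$. Hence $w\ge se^{-O(k)}$.

Next,
$$\binom{d+2k}{2k}=w\prod_{i=1}^k\frac{d+k+i}{k+i}\ \ge\ w\prod_{i=1}^k\frac{d+i}{k+i}=\frac{w^2}{\binom{2k}{k}}\ \ge\ \frac{w^2}{4^k}.$$
Since $N\ge1$, it follows that
$$2N\ge N+1=\frac{2k}{d+2k}\binom{d+2k}{2k}\ge\frac{w^2}{(d+1)4^k}.$$
Thus $wN\ge w^3e^{-O(k)}\ge s^3e^{-O(k)}$, with absolute implied constants. This is (3.2). ∎

On these processes the algorithm of [7] retains both action vectors through $wN$ stages. Its stopping rule applies at none of them, since the two returns have different distributions. The alternating signs in the criterion play no part in the proof, so the theorem holds for any choice of signs.

**4. Order $s^2$ well chosen moments determine the return.** The stopping rule in [7] asks whether two stationary policies have the same return distribution. By a *chain* we mean a stochastic $s\times s$ matrix together with a vector of nonnegative rewards, started in state 1. Call a set $\mathcal J$ of positive integers *determining* for $(s,\beta)$ if any two chains whose returns have equal $j$th moments for all $j\in\mathcal J$ have the same return distribution.

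By Theorem 1, for large $s$ the set $\{1,\dots,m\}$ is not determining unless $m\ge s^3\exp(-C\sqrt{\log s})$. Other sets do much better. The upper bound below uses a dimension argument of the kind given by Sontag [13] for parameter identification.

THEOREM 2. *Let $s\ge3$ and $0<\beta<1$. There is a determining set for $(s,\beta)$ with at most $2s^2+1$ elements. Every determining set has at least $\lfloor(s-1)/2\rfloor^2-1$ elements.*

PROOF. Pairs of chains are parametrized by a subset $\Theta$ of $\mathbb R^{2s^2}$. Let $\mu_j$ be the vector of $j$th moments of one chain, indexed by initial state. Differentiating (2.1) gives
$$(I-\beta^jP)\,\mu_j=\sum_{l<j}\binom jl\beta^l\operatorname{diag}(r)^{j-l}P\mu_l\qquad(j\ge1).$$
The matrix $I-\beta^jP$ is invertible. Hence the difference between the $j$th moments of the two chains is a rational function whose denominator has no zero in $\Theta$. Let the polynomial $\Phi_j$ be its numerator.

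Let $Z_0\subset\Theta$ be the set where the two distributions differ. Müntz's theorem states that if a set $\mathcal J$ of positive integers satisfies $\sum_{j\in\mathcal J}1/j=\infty$, then 1 and the powers $\xi^j$, $j\in\mathcal J$, span a dense subspace of $C[0,c]$ for every $c>0$. The returns are bounded and nonnegative. So at each point of $Z_0$, the indices $j$ with $\Phi_j=0$ have a finite sum of reciprocals. Consequently, given finitely many points of $Z_0$, some $\Phi_j$ is nonzero at all of them.

Suppose that $Z_l\subset Z_0$ has been defined and is nonempty. Its Zariski closure in $\mathbb C^{2s^2}$ has finitely many irreducible components, and each contains a point of $Z_l$. Choose one such point in each component, and choose $j_l$ so that $\Phi_{j_l}$ vanishes at none of them. Put
$$Z_{l+1}=Z_l\cap\{\Phi_{j_l}=0\}.$$
The polynomial $\Phi_{j_l}$ vanishes identically on no component. So either $Z_{l+1}$ is empty or its closure has smaller dimension than that of $Z_l$. After at most $2s^2+1$ steps the set is empty, and the indices chosen form a determining set.

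For the lower bound put $b=\lfloor(s-1)/2\rfloor$. Give state 1 reward 0. From it the chain moves to one of $b$ states, with rewards $i/\beta$ for $0\le i<b$. From there it moves to one of $b$ absorbing states, with rewards $(1-\beta)bl/\beta^2$ for $0\le l<b$. Any remaining state is unreachable. The return is $i+bl$, and the transition probabilities can be chosen to give it any distribution on $\{0,\dots,b^2-1\}$.

If $|\mathcal J|\le b^2-2$, there is a nonzero signed measure on this set whose total mass and whose moments of orders in $\mathcal J$ all vanish. Adding a small multiple of it to the uniform distribution shows that $\mathcal J$ is not determining. ∎

The proof does not exhibit the determining set or bound its largest element.

**5. The growth of $n^*$ is not settled.** Theorem 2 shows that $\nu(s,\beta)$ is finite, however many actions there are. Let $m$ be the largest element of a determining set, and let $f\in F^m$ and $g\in F^\infty$. From each state their returns have the same first $m$ moments. This remains true after a constant is added to all rewards to make them nonnegative. The returns therefore have the same distribution, and $f\in F^\infty$. Thus, for large $s$,
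$$s^3\exp\big(-C\sqrt{\log s}\,\big)\le\nu(s,\beta)<\infty.$$

We do not know whether the exponent 3 is best possible, or whether $\nu(s,\beta)$ is bounded by a polynomial in $s$. A polynomial bound would have a strong consequence. Let $i_1,\dots,i_n$ be the binary digits of $i$, least significant first, and put
$$H_n(x)=\sum_{i=0}^{2^n-1}(-1)^i\binom{2^n-1}{i}x_1^{i_1}\cdots x_n^{i_n}.$$
Suppose that $H_n=K_0Y_1K_1\cdots Y_dK_d$, where the $K_l$ are constant real matrices and the $Y_j$ are diagonal matrices of total size $M$ with diagonal entries in $\{1,x_1,\dots,x_n\}$. Such a product is one form of an algebraic branching program.

Substituting $x_j=\exp(2^{j-1}\lambda)$ gives (3.5) with $w=1$ and $q(\lambda)=(1-e^\lambda)^{2^n-1}$. Lemma 3.5 then gives $\nu(2M+3,\beta)\ge2^n$. A polynomial bound on $\nu(s,\beta)$, for even one $\beta$, would therefore force $M\ge2^{cn}$ for some $c>0$ and all large $n$. This would be an exponential lower bound on branching programs for an explicit multilinear polynomial.

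This way of deriving complexity bounds from bounds on zeros is due to Koiran [8]; for multiple zeros see Hrubeš [6]. A recent preprint of Frijio [5] refutes Koiran's conjectured bound on the number of distinct real zeros. The zeros in that example are simple, and we have not been able to use it to improve (3.2).
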